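# A COUNTEREXAMPLE AND A SHORT CORRECTED CONVERGENCE PROOF FOR DECENTRALIZED LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit Decentralized Local Search (DLS) in near-potential binary games with a best-response margin and strict equilibria. The main theorem of Anonymous (2027) asserts that DLS almost surely settles at a pure Nash equilibrium whenever the probabilities $p_m$ of successful communication in successive time blocks have a divergent sum. That theorem is false, so it cannot be proved at full strength: it fails for two agents with one bit each, uniform weights, and a link drawn independently over time. We give one short, self-contained argument for two corrected versions, both for the same class of games. The first keeps the algorithm. It assumes that the network does not react to the agents' random draws within a block, and that $\sum_m p_m\cdots p_{m+r-1}=\infty$ for an explicit $r$. The second keeps the original assumptions and restricts revisions to a deterministic schedule. For the unmodified algorithm on such non-reacting networks, a nonincreasing sequence $(p_m)$ guarantees convergence in every instance exactly when no power of it is summable.

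## 1 INTRODUCTION

Sensors that share targets and transmitters that share channels must often choose among discrete options using old information about one another. Anonymous (2027), called *the source* below, proposes DLS for such problems. Each agent occasionally improves its binary decision by randomized local search, and it estimates the other decisions by consensus over a random network. Theorem 1 of the source claims almost-sure stabilization at a pure Nash equilibrium, even when communication becomes increasingly rare.

A proof has to establish two things. The first is that the agents learn a profile if it stays fixed. A divergent sum of communication probabilities is enough for this.

The second is that the profile stays fixed long enough to be learned. When messages become rare, constant inertia cannot ensure this. All agents have time to respond to the same old news before the next message arrives, and they can then miscoordinate forever.

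For this reason we do not prove the theorem as stated. We refute it, and we prove corrected statements by a shorter argument. Throughout, the game is near-potential, has the source's best-response margin, and has only strict pure equilibria. We make three contributions.

**A counterexample.** In a two-agent exact potential game satisfying every hypothesis of the source, the probability of stabilization can be made arbitrarily small (Theorem 3(a)).

**A short proof of two corrected theorems.** If the network does not react to the agents' draws within a block, DLS stabilizes almost surely whenever $\sum_m p_m\cdots p_{m+r-1}=\infty$ (Theorem 1). The source's condition $\sum_m p_m=\infty$ suffices, with no added hypothesis, if revisions follow a schedule computed from the communication probabilities (Theorem 2). Both theorems give tail bounds on the stabilization time. The proofs consist of one matrix inequality, one estimate for the search, and a pigeonhole argument. They need no perturbation series, Borel–Cantelli lemma, recurrence of approximate equilibria, or reachability assumption.

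**Sharpness.** The restriction on the network in Theorem 1 cannot be dropped, even for constant $p_m$ (Theorem 3(c)). Under that restriction, a nonincreasing sequence $(p_m)$ guarantees stabilization in all instances if and only if $\sum_m p_m^\nu=\infty$ for every $\nu\ge1$ (Corollary 1).

## 2 RELATED WORK

**Learning with inertia.** The standard route to a pure equilibrium holds all actions fixed until beliefs are accurate, lets one agent move, and repeats. It appears in Young (2004) and Marden et al. (2009), and for networked agents in Swenson et al. (2018) and Aydın & Eksin (2022). The source follows this route, and so do we. Apart from the source, the closest argument is that of Aydın & Eksin (2022). Their general theorem assumes exact best responses, and it assumes that a repeated action is learned within a fixed time with a fixed probability. We assume neither. That improvements larger than $\delta$ lower a nearby potential is the basic observation of Candogan et al. (2013).

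**Consensus over random networks.** Maximum-norm contraction of stochastic matrix products is classical (see, e.g., Tsitsiklis et al., 1986). The source measures the distance from the estimates to a moving empirical frequency, which produces a perturbed recursion. We measure the distance to the held action, and the perturbation disappears. Shi et al. (2015) obtain sufficient conditions for consensus of the form $\sum_k P_k^{n-1}=\infty$ by asking for several successes in one window. Our product condition arises in the same way.

**Stale information.** Old information is known to cause herding in load balancing (Mitzenmacher, 2000) and oscillation in routing (Fischer & Vöcking, 2005). Jaggard et al. (2015) show that asynchronous best responses can oscillate in games with unique best responses and several pure equilibria. Our examples use the herding mechanism. They show that it can persist forever despite independent inertia and persistent communication.

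## 3 NEAR-POTENTIAL BINARY PROGRAMMING GAMES

Agent $i\in\{1,\dots,N\}$ has a nonempty feasible set $\mathcal X_i\subseteq\{0,1\}^{K_i}$, given by linear constraints, and a cost $c_i(x_i,x_{-i})$. Write $\mathcal X=\prod_i\mathcal X_i$, $h=|\mathcal X|$ and $K=\max_iK_i$. Costs are extended multilinearly to fractional $x_{-i}$. Our positive results use only the continuity of this extension.

Let $\mathcal X_0$ be the set of pure Nash equilibria. An equilibrium is *strict* if every feasible unilateral deviation raises the deviator's cost.

**Definition 1** (Near-potential game; Candogan et al., 2013). *The game is $\delta$-near-potential if there is $\Phi:\mathcal X\to\mathbb R$ such that, for all $i$, $x\in\mathcal X$ and $y\in\mathcal X_i$,*

$$\big|\,[c_i(y,x_{-i})-c_i(x)]-[\Phi(y,x_{-i})-\Phi(x)]\,\big|\le\delta. \tag{1}$$

## 4 DECENTRALIZED LEARNING IN BINARY GAMES

We recall the source's dynamics, with parameters $\alpha,\epsilon,\epsilon_{\exp}\in(0,1)$. Agent $j$ stores an empirical frequency $f_j(t)$, and agent $i$ stores an estimate $\hat f^i_j(t)$ of it. Initially $\hat f^j_j(0)=f_j(0)=x_j(0)$, and the other estimates are arbitrary points of $[0,1]^{K_j}$.

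In *step* $t$ the agents first choose $x(t+1)$ and then update

$$f_j(t+1)=(1-\alpha)f_j(t)+\alpha x_j(t+1), \tag{2}$$

$$\hat f^i_j(t+1)=\sum_{l}[W_j(t)]_{il}\,\hat f^l_j(t)+[W_j(t)]_{ij}\big(f_j(t+1)-f_j(t)\big). \tag{3}$$

The random matrices $W_j(t)$ describe the network.

### 4.1 LOCAL SEARCH WITH INERTIA

With probability $\epsilon$, agent $i$ keeps its decision. Otherwise it runs the following search, the source's randomized version of a method of Bertsimas et al. (2013). Costs are evaluated as $c_i(\cdot,\hat f^i_{-i}(t))$.

> **Algorithm 1** (Local search; Anonymous, 2027). Start with the incumbent $z=x_i(t)$ and a queue containing $z$. While the queue is nonempty, remove its first element and examine each one-bit neighbor $y$ of that element.
>
> 1. If $y$ is feasible and strictly cheaper than $z$, set $z=y$ and restart with a queue containing only $y$.
> 2. Otherwise, append $y$ if it passes a trace test or if a fresh Bernoulli($\epsilon_{\exp}$) draw succeeds.
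>
> Return $z$.

Our arguments do not depend on the trace test, which is (A1)–(A3) in the source. Exploration may keep the queue nonempty forever. The incumbent still changes only finitely often, and we take its last value as the output. In our one-bit counterexamples, the output is already determined by the first comparison.

Let $\mathcal F_t$ record the states and the network up to time $t$, together with the agents' draws in steps before $t$. The agents' draws are mutually independent, and those of steps $t,t+1,\dots$ are independent of $\mathcal F_t$.

## 5 CONVERGENCE ANALYSIS

The first four assumptions are those of the source, with its numbering.

**Assumption 1** (Reachability). *From any feasible decision that is not a best response, a bounded number of one-bit flips leads to a cheaper feasible decision without violating any constraint by more than one.*

**Assumption 2** (Weights). *Each $W_j(t)$ is row-stochastic, and its $j$th row is $e_j^\top$. In any other row $i$, the entries of $i$ and its current in-neighbors are at least a constant $\eta>0$, and the rest are zero.*

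Fix $B\ge1$ and put $t_m=t_0+mB$. *Block* $m$ consists of steps $t_m,\dots,t_{m+1}-1$. Given constants $\beta_j\in(0,1]$, block $m$ is *successful for $j$* if every entry in column $j$ of $W_j(t_{m+1}-1)\cdots W_j(t_m)$ is at least $\beta_j$.

**Assumption 3** (Propagation). *Given $\mathcal F_{t_m}$, block $m$ is successful for $j$ with probability at least a deterministic number $p_{j,m}\in(0,1]$. For every $j$, $\sum_m p_{j,m}=\infty$.*

**Assumption 4** (Margin). *At every $x\in\mathcal X\setminus\mathcal X_0$, some agent can lower its cost by more than $\delta$.*

The source imposes the margin only at profiles where no agent can gain more than $\delta h$. It holds automatically at all other profiles, so the two formulations agree.

Define the stabilization time

$$\tau=\inf\{t:\ x(t)\in\mathcal X_0\text{ and }x(s)=x(t)\text{ for all }s\ge t\}.$$

The source claims that $\tau<\infty$ almost surely under Assumptions 1–4, in any $\delta$-near-potential game whose pure equilibria are strict. Section 6 refutes this. Our first correction uses one more assumption.

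**Assumption 5** (No reaction within a block). *Given $\mathcal F_{t_m}$, the matrices of block $m$ are independent of the agents' draws in block $m$.*

This holds for every network generated independently of the agents. It also allows the network to react to play in earlier blocks.

**Theorem 1** (Stabilization of DLS). *Let the game be $\delta$-near-potential with all pure equilibria strict, and let Assumptions 2–5 hold. Put $p_m=\min_jp_{j,m}$. There are an integer $r\ge1$ and a constant $\kappa>0$, given in (7) and independent of $(p_{j,m})$ and the initial state, such that for all $M\ge r$,*

$$\mathbb P(\tau>t_M)\le\exp\Big(-\frac{\kappa^r}{r}\sum_{m=0}^{M-r}p_mp_{m+1}\cdots p_{m+r-1}\Big). \tag{4}$$

*In particular, $\mathbb P(\tau<\infty)>0$. Moreover, $\tau<\infty$ almost surely if*

$$\sum_{m\ge0}p_mp_{m+1}\cdots p_{m+r-1}=\infty. \tag{5}$$

If $\inf_m p_m>0$, then (4) is an exponential tail bound. Condition (5) also permits vanishing probabilities, such as $p_m=1/\log(m+3)$, or $p_m=(m+1)^{-\gamma}$ with $0<\gamma\le1/r$.

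Our second correction changes only the times at which agents revise. By Assumption 3, there are integers $0=m_0<m_1<\cdots$ with $\sum_{m_n<m<m_{n+1}}p_{j,m}\ge1$ for all $j$ and $n$. In *scheduled DLS*, the agents apply the rule of Section 4.1 at the steps $t_{m_n}$ and keep their decisions at all other steps. Updates (2)–(3) still run at every step. The schedule requires a common clock and knowledge of the bounds $p_{j,m}$, but no knowledge of the costs.

**Theorem 2** (Stabilization of scheduled DLS). *Let the game be $\delta$-near-potential with all pure equilibria strict, and let Assumptions 2–4 hold for scheduled DLS. With the same $r$ and $\kappa$, for all $n\ge1$,*

$$\mathbb P(\tau>t_{m_{nr}})\le\big(1-(\kappa/2)^r\big)^n.$$

*In particular, $\tau<\infty$ almost surely.*

## 6 COUNTEREXAMPLES

### 6.1 PROBLEM

Two agents decide whether to cover a single target:

$$\mathcal X_1=\mathcal X_2=\{0,1\},\qquad c_i(x)=x_i(2x_{-i}-1).$$

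This is a one-target version of the source's sensor-coverage game. It has the exact potential $2x_1x_2-x_1-x_2$. Its pure equilibria are $(1,0)$ and $(0,1)$, and both are strict. At the other two profiles, either agent gains $1$ by flipping its bit. Hence Assumptions 1 and 4 hold with $\delta=1/2$.

We start from $x(0)=(0,0)$, with each agent's estimate of the other equal to $1/3$.

### 6.2 RESULTS

**Theorem 3** (Failure of stabilization). *Fix any $\alpha,\epsilon,\epsilon_{\exp},\theta\in(0,1)$, and run DLS on this game.*

*(a) For all sufficiently large $M$, there is a network with uniform averaging weights and links independent over time that satisfies Assumptions 2, 3 and 5 with $p_{j,m}=1/(m+M)$, and for which $\mathbb P(\tau<\infty)\le\theta$.*

*(b) Let $(p_m)\subset(0,1]$ be nonincreasing, with $\sum_mp_m=\infty$ and $\sum_mp_m^\nu<\infty$ for some $\nu>1$. There is a network that satisfies Assumptions 2, 3 and 5 with $p_{j,m}=p_m$, and for which $\mathbb P(\tau<\infty)\le\theta$.*

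*(c) There is a network that satisfies Assumptions 2 and 3 with $p_{j,m}=(1-\epsilon)^2$, and for which $\tau=\infty$ almost surely.*

Part (a) contradicts Theorem 1 of the source. The proof there (Appendix A.3) uses a horizon $H$ and a success probability $\rho>0$ that do not depend on time. However, the holding time $T$ supplied by its tracking lemma depends on the starting block. When $p_{j,m}\to0$, the probability $\epsilon^{NT}$ of remaining inertial that long need not be bounded below.

**Corollary 1** (Exact threshold for monotone probabilities). *Let $(p_m)\subset(0,1]$ be nonincreasing with $\sum_m p_m=\infty$. The following are equivalent.*

1. *DLS has $\tau<\infty$ almost surely for every $\delta$-near-potential game with all pure equilibria strict and every network such that Assumptions 1–5 hold with $p_{j,m}=p_m$.*
2. *$\sum_mp_m^\nu=\infty$ for every $\nu\ge1$.*

## 7 CONCLUSION

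A divergent sum of communication probabilities does not make DLS stabilize. For near-potential games with a margin and strict equilibria, one short argument gives two remedies. One may assume (5) and a network that does not react within blocks, or one may keep the source's assumptions and schedule the revisions. The threshold in Corollary 1 is a worst-case statement, and we do not determine the smallest valid $r$ for a given game.

## A PROOFS AND ANALYSIS

### A.1 PRELIMINARIES

In A.1–A.4, the game is $\delta$-near-potential with strict pure equilibria, and Assumptions 2–4 hold. All norms are maximum norms.

By (1) and Assumption 4, every $x\notin\mathcal X_0$ has an agent all of whose best responses strictly lower $\Phi$. Fix one such agent $i(x)$. In particular, every minimizer of $\Phi$ lies in $\mathcal X_0$, so $|\mathcal X\setminus\mathcal X_0|<h$.

By continuity and finiteness, there is $\xi\in(0,1)$ such that, for all $i$, $x\in\mathcal X$ and $y,z\in\mathcal X_i$,

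$$c_i(y,x_{-i})<c_i(z,x_{-i})\ \text{ and }\ \|g-x_{-i}\|\le\xi\quad\Longrightarrow\quad c_i(y,g)<c_i(z,g). \tag{6}$$

Call time $t$ *accurate* if $\|\hat f^i_j(t)-x_j(t)\|\le\xi$ for all $i$ and $j$, including $i=j$. With $\beta=\min_j\beta_j$, set

$$k=\Big\lceil\frac{\log(1/\xi)}{\alpha\beta}\Big\rceil,\qquad r=Nkh,\qquad \kappa=(1-\epsilon)\,\epsilon^{NB}\epsilon_{\exp}^{Kh}. \tag{7}$$

Since row $j$ of $W_j(t)$ is $e_j^\top$, we have $\hat f^j_j=f_j$ at all times. Thus (3) reads

$$\hat f^i_j(t+1)=\sum_{l\ne j}[W_j(t)]_{il}\,\hat f^l_j(t)+[W_j(t)]_{ij}\,f_j(t+1). \tag{8}$$

This is a convex combination, so all estimates stay in the unit cube.

### A.2 INTERMEDIATE RESULTS

**Lemma 1** (Tracking a held action). *Let $s<s'$, and suppose that $x_j(t)=y$ for $s<t\le s'$. Put $d(t)=\max_i\|\hat f^i_j(t)-y\|$ and $\Psi=W_j(s'-1)\cdots W_j(s)$. Then*

$$d(s')\le\big(1-\alpha\min_i\Psi_{ij}\big)\,d(s)\le d(s).$$

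*Proof.* Let $u_i(t)=\|\hat f^i_j(t)-y\|$. For $s\le t<s'$ we have $f_j(t+1)-y=(1-\alpha)(f_j(t)-y)$. So (8) gives, entrywise,

$$u(t+1)\le W_j(t)(I-\alpha e_je_j^\top)\,u(t)\le W_j(t)\,u(t).$$

Use the first bound at $t=s$, where $u(s)\le d(s)\mathbf 1$, and the second at later steps. This gives $u(s')\le d(s)\Psi(\mathbf 1-\alpha e_j)=d(s)(\mathbf 1-\alpha\Psi e_j)$. ∎

**Lemma 2** (One search suffices). *If $t$ is accurate, a search by agent $i$ in step $t$ returns a best response to $x_{-i}(t)$ with conditional probability at least $\epsilon_{\exp}^{Kh}$.*

*Proof.* Suppose the queue has just been started from an incumbent $z$ that is not a best response. Join $z$ to a best response $y$ by at most $K$ flips. By (6), $y$ has a lower estimated cost than $z$.

Unless the incumbent changes first, every queued point is eventually expanded. When a point of the path is expanded, its successor is accepted or queued with conditional probability at least $\epsilon_{\exp}$. If $y$ is examined, it is accepted. Hence $z$ is replaced with conditional probability at least $\epsilon_{\exp}^K$.

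The estimated cost falls at each replacement, so there are at most $h$ incumbents. With probability at least $\epsilon_{\exp}^{Kh}$, every incumbent that is not a best response is therefore replaced. On this event the last incumbent is a best response. ∎

Let $s_0<s_1<\cdots$ be any subsequence of $(t_m)$. *Epoch* $n$ consists of steps $s_n,\dots,s_{n+1}-1$ and ends at time $s_{n+1}$. Call it *good* if both of the following hold.

- **(G1)** It contains a block that is successful for the agent $j\equiv n\pmod N$.
- **(G2)** If $s_n$ is accurate and $x(s_n)\notin\mathcal X_0$, its first step strictly lowers $\Phi$. No other change of profile occurs in the epoch.

**Lemma 3** (Good epochs force stabilization). *If epochs $n,\dots,n+r-1$ are good, then $\tau\le s_{n+r}$.*

*Proof.* Among any $Nk$ consecutive good epochs, one ends at an accurate time. Indeed, if none of the first $Nk-1$ does, then by (G2) the profile is constant after the very first step. By (G1), each agent has at least $k$ successful blocks. Lemma 1, applied block by block, bounds all final errors by $(1-\alpha\beta)^k\le\xi$.

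So at least $h$ of the $r$ epochs end at accurate times. Suppose none of these times has its profile in $\mathcal X_0$. By (G2), $\Phi$ strictly decreases from each of them to the next. This gives $h$ distinct profiles outside $\mathcal X_0$, which is impossible.

Hence some $t\le s_{n+r}$ is accurate and has $x(t)\in\mathcal X_0$. By strictness and (6), no search in step $t$ can change its incumbent, so $x(t+1)=x(t)$. By Lemma 1, time $t+1$ is accurate too. Induction gives $\tau\le t$. ∎

### A.3 PROOF OF THEOREM 1

Take the epochs to be the blocks, and condition on $\mathcal F_{t_m}$.

If $t_m$ is accurate and $x(t_m)\notin\mathcal X_0$, ask that agent $i(x(t_m))$ search in step $t_m$ and return a best response, and that every other decision in the block be inertial. Otherwise, ask that all $NB$ decisions be inertial. This event implies (G2), and by Lemma 2 it has probability at least $\kappa$. It is determined by $\mathcal F_{t_m}$ and the agents' draws in the block, so Assumption 5 makes it conditionally independent of (G1). Therefore

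$$\mathbb P(\text{block }m\text{ is good}\mid\mathcal F_{t_m})\ge\kappa p_m.$$

Put $\pi_m=p_m\cdots p_{m+r-1}$. Whether block $m$ is good is known at time $t_{m+1}$. Hence, given $\mathcal F_{t_m}$, blocks $m,\dots,m+r-1$ are all good with probability at least $\kappa^r\pi_m$.

Choose a residue class $J$ modulo $r$ in $\{0,\dots,M-r\}$ that carries at least a fraction $1/r$ of $\sum_{m=0}^{M-r}\pi_m$. The windows of $r$ blocks starting in $J$ are disjoint. Lemma 3 and successive conditioning give

$$\mathbb P(\tau>t_M)\le\prod_{m\in J}(1-\kappa^r\pi_m)\le\exp\Big(-\frac{\kappa^r}{r}\sum_{m=0}^{M-r}\pi_m\Big).$$

This is (4). Taking $M=r$ gives $\mathbb P(\tau<\infty)>0$. Letting $M\to\infty$ under (5) gives $\mathbb P(\tau<\infty)=1$. ∎

### A.4 PROOF OF THEOREM 2

Take $s_n=t_{m_n}$. Condition (G2) is decided in the first step of epoch $n$, and as in A.3 it has conditional probability at least $\kappa$.

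Given the history at the end of the epoch's first block, all its remaining blocks fail for a given $j$ with probability at most $\prod_{m_n<m<m_{n+1}}(1-p_{j,m})\le e^{-1}<1/2$. So each epoch is good with conditional probability at least $\kappa/2$. Apply Lemma 3 to the first $n$ disjoint windows of $r$ epochs. ∎

### A.5 PROOFS OF THEOREM 3 AND COROLLARY 1

Let $b_i$ be agent $i$'s estimate of the other agent. Its estimated cost is $x_i(2b_i-1)$. A search therefore returns $1$ if $b_i<1/2$ and $0$ if $b_i>1/2$.

An *exchange of weight $w$* in step $t$ activates the link in both directions and sets

$$b_i(t+1)=(1-w)\,b_i(t)+w\,f_{-i}(t+1),\qquad i=1,2.$$

In a step without an exchange, $W_1=W_2=I$ and the $b_i$ do not change. Each network below has $t_0=0$ and uses only weights in $\{\eta,1/2\}$, for some $\eta\le1/2$. So Assumption 2 holds, and a block containing an exchange is successful for both agents with $\beta_j=\eta$.

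Fix an integer $L$ with $(1-\alpha)^L\le1/16$. Cut time into *phases*, each ending with an exchange of weight $1/2$. Call a phase *regular* if both of the following hold.

- **(R1)** The weights of its other exchanges sum to less than $1/16$.
- **(R2)** Each agent searches at some step of the phase before its last $L$ steps.

For a fixed interval of $T$ steps, (R2) fails with probability at most $2\epsilon^{T-L}$. This bound holds trivially when $T\le L$.

**Lemma 4** (Perpetual oscillation). *If there are infinitely many phases and all are regular, the phases end alternately at $(1,1)$ and $(0,0)$. In particular, $\tau=\infty$.*

*Proof.* Suppose a phase begins with

$$\tfrac14\le|b_i-a|\le\tfrac7{16},\qquad i=1,2, \tag{9}$$

for some $a\in\{0,1\}$. This holds initially with $a=0$.

By (R1), $|b_i-a|$ stays in $(3/16,1/2)$ until the closing exchange. So every search in the phase returns $1-a$. By (R2), both agents play $1-a$ throughout the last $L$ steps, and both frequencies end within $1/16$ of $1-a$.

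The closing exchange thus averages two numbers in $[0,1]$ whose distances from the endpoint $1-a$ lie in $(1/2,13/16)$ and $[0,1/16]$. The average is at a distance in $(1/4,7/16)$ from $1-a$. So the next phase begins with (9) for $1-a$. ∎

*Proof of Theorem 3(a).* Let $B=2$. In the second step of block $m$, make an exchange of weight $1/2$ with probability $p_m=1/(m+M)$, independently of everything else. Make no other exchanges. Assumptions 2, 3 and 5 hold, and so does (R1). By the second Borel–Cantelli lemma, there are almost surely infinitely many phases.

Put $p_{-1}=1$. For $m\ge-1$, blocks $m+1,\dots,m+\ell$ form a phase with probability at most $p_mp_{m+\ell}$, independently of the agents' draws. Let $S=\sum_{\ell\ge1}2\epsilon^{2\ell-L}<\infty$. The probability that some phase is irregular is at most

$$\sum_{m\ge-1}\sum_{\ell\ge1}p_mp_{m+\ell}\,2\epsilon^{2\ell-L}\le S\Big(p_0+\sum_{m\ge0}p_m^2\Big)\le\frac{2S}{M-1}.$$

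This is at most $\theta$ for large $M$, and Lemma 4 applies. ∎

*Proof of Theorem 3(b).* Again let $B=2$, with exchanges only in the second step of a block. Let phase $n\ge0$ consist of $\ell_n=\lceil A\log(n+2)\rceil$ blocks, where $A>0$ is so large that $\sum_n2\epsilon^{2\ell_n-L}\le\theta/2$. Then (R2) holds in all phases with probability at least $1-\theta/2$.

In the last block of each phase, make an exchange of weight $1/2$. In every other block $m$, independently make an exchange of weight $\eta=1/(16R)$ with probability $p_m$. The integer $R$ is chosen below. Assumptions 2, 3 and 5 hold.

Condition (R1) fails only if a phase has at least $R$ exchanges of weight $\eta$. Every block of phase $n$ has index at least $n$, so this has probability at most $\mu_n^R/R!$, where $\mu_n=\ell_np_n$.

Monotonicity gives $(n+1)p_n^\nu\le\sum_mp_m^\nu$, so $\mu_n=O(n^{-1/\nu}\log n)$. Hence $\mu=\sup_n\mu_n$ and $\sum_n\mu_n^{2\nu}$ are finite. For $R\ge2\nu$,

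$$\sum_n\frac{\mu_n^R}{R!}\le\frac{\mu^{R-2\nu}}{R!}\sum_n\mu_n^{2\nu},$$

and the right side tends to $0$ as $R\to\infty$. Choose $R$ to make it at most $\theta/2$. Then all phases are regular with probability at least $1-\theta$, and Lemma 4 applies. ∎

*Proof of Theorem 3(c).* Let $B=L+1$. Make an exchange of weight $1/2$ in the last step of a block exactly when both agents searched in its first step, and make no other exchanges. Given $\mathcal F_{t_m}$, this happens with probability $(1-\epsilon)^2$, so Assumptions 2 and 3 hold. Almost surely there are infinitely many phases, and each is regular by construction. Lemma 4 gives $\tau=\infty$ almost surely. ∎

*Proof of Corollary 1.* Monotonicity gives $p_m\cdots p_{m+r-1}\ge p_{m+r-1}^r$. So statement 2 implies (5) for every $r$, and Theorem 1 gives statement 1. If statement 2 fails, Theorem 3(b) shows that statement 1 fails. ∎
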